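\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\rootstep}{\mathrel{\xrightarrow{\epsilon}}}
\newcommand{\D}{\Downarrow_A}
\newcommand{\inst}{\operatorname{inst}}
\newcommand{\fwd}{\operatorname{fwd}}
\title{Universal proof graphs for constructor systems:\\repair on a given carrier and the cost of growing one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a strongly non-overlapping constructor rewriting system, every finite subterm-closed carrier has a universal proof graph in the sense of Kahrs and Smith. Thus the repair that Rahnama found for his counterexample to their Lemma~64 is always available in this class, and the lemma itself holds in this class when no rule is collapsing. For non-$\omega$-overlapping constructor systems we characterize the carriers that can be repaired. We then ask whether a carrier proving $s=t$ can be grown from $s$ and $t$ by applying rules only from left to right, modulo the equations already found, as in equality saturation. For strongly non-overlapping constructor systems that are terminating or non-erasing, this takes exactly as many rule instances as the best unrestricted equational proof, even when the system is not confluent. For one orthogonal constructor system with six rules, a conversion of length $8n+7$ requires at least $2^n$ forward applications under every schedule. An exponential bound is optimal for finite orthogonal systems. Without left-linearity, termination or non-erasure, forward growth can fail altogether.
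\end{abstract}

\section{The two questions and their definitions}

Kahrs and Smith~\cite{KS} study a conversion through a forest, called a proof graph, on the subterms that occur in it. Their Lemma~64 claims that a complete targeted proof graph is universal, and their Lemma~65 deduces that a universal graph exists. Rahnama~\cite{Rahnama} refutes Lemma~64 with the rule $d(x)\to x$ on the carrier $\{c,d(c),d(d(c))\}$. He then obtains a universal graph on the same three terms by changing the target.

This repair suggests two questions. First, can every carrier be repaired without adding terms? Theorem~\ref{thm:repair} gives an exact criterion for non-$\omega$-overlapping constructor systems, and shows that strongly non-overlapping ones always meet it.

Second, is the conversion needed to supply the carrier? In a universal graph, the parent paths from equal terms meet, and they use root contractions only forwards. One might therefore expect to build a comparable carrier by working forwards from the two endpoints. Table~\ref{tab:cost} states the answer, in the notation defined below.

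\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Further assumption & Number of forward applications & Result\\
\midrule
Terminating or non-erasing & $\fwd(s,t)=\inst(s,t)\le L$ & Theorem~\ref{thm:free}\\
Finite and left-linear & at most $2^{O(L)}$; one system needs $2^{\Omega(L)}$ & Theorem~\ref{thm:gap}(a),(b)\\
None & no finite number need suffice & Theorem~\ref{thm:gap}(c)\\
\bottomrule
\end{tabular}
\caption{The cost of growing a carrier for a conversion of length $L$ from $s$ to $t$ in a strongly non-overlapping constructor system.}
\label{tab:cost}
\end{table}

\paragraph{Systems and instances.}
Function symbols are constructors or destructors, and frozen variables are nullary constructors. Throughout, $R$ is a \emph{constructor system}. Each rule has the form $F(p_1,\ldots,p_k)\to r$, where $F$ is a destructor, the $p_i$ contain no destructor, and the variables of $r$ occur on the left. A rule is \emph{collapsing} if $r$ is a variable. The system is \emph{non-erasing} if the two sides of each rule have the same variables.

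The system is \emph{non-$\omega$-overlapping} if left sides of distinct rules have no common instance, finite or infinite. It is \emph{strongly non-overlapping} if any two such left sides carry different function symbols at some position. The second condition implies the first and allows repeated variables. A left-linear system satisfying it is \emph{orthogonal}.

An \emph{instance} $l\sigma\to r\sigma$ is a rule together with a substitution for its variables. For a set $G$ of instances, $\equiv_G$ is the congruence on all terms generated by $G$. Relations between substitutions are read variable by variable.

\paragraph{Carriers and the invariant.}
A \emph{carrier} is a finite subterm-closed set $A$ of terms. For a relation $E$, on $A$ or on all terms, $\widetilde E$ relates terms with the same head and $E$-related arguments. Its destructor part is $\overline E$ and its constructor part is $\widehat E$. Call $E$ \emph{signature-closed} if $\widetilde E\subseteq E$, and \emph{constructor-compatible} if $E$-related constructor-topped terms are $\widehat E$-related.

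Let $G_A$ consist of the instances with both sides in $A$, and write $\rootstep_A$ for the relation they define. The invariant of~\cite{KS} is the least fixed point
\begin{equation}\label{eq:fix}
 {\D}=\mu X.\bigl(X^{-1}\cup(({\rootstep_A}\cup\overline X)\cdot X)\cup\mathrm{id}_A\cup\widehat X\cup X\bigr).
\end{equation}

Let $\equiv_A$ be the restriction of $\equiv_{G_A}$ to $A$. This is the usual congruence closure, namely the least signature-closed equivalence on $A$ containing $\rootstep_A$. Indeed, the classes of any such equivalence, with a sink for undefined operations, form a model of $G_A$. It follows that ${\D}\subseteq{\equiv_A}$, with equality exactly when $\D$ is transitive.

\paragraph{Proof graphs and targets.}
We use the definitions of~\cite{KS} as presented in~\cite{Rahnama}. A \emph{proof graph} $\rho$ is a deterministic, terminating parent relation on $A$ whose equivalence closure $E_\rho$ satisfies
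\[
 E_\rho\subseteq{\D},\qquad \rho\subseteq{\rootstep_A}\cup\overline{\D}\cup\widehat{E_\rho}.
\]
It is \emph{complete} if no proof graph properly contains it, and \emph{universal} if $E_\rho={\D}$.

The \emph{fibers} are the classes of $(\overline{\D})^*$, so constructor-topped nodes have singleton fibers. A \emph{target map} $q$ selects one node in each fiber, and selects a source of $\rootstep_A$ whenever the fiber has one. Write $q(a)$ for the target of the fiber of $a$. The graph is \emph{targeted} if every node $a$ with a parent reaches $q(a)$ along zero or more parent edges in $\overline{\D}$, and no target has a parent in its own fiber.

\paragraph{Forward runs.}
Fix terms $s,t$. For a finite set $H$ of instances, let $B(H)$ be the subterm closure of $s$, $t$ and the sides of $H$. Let $U(H)$ be the set of terms $\equiv_H$-related to a node of $B(H)$. Following a conversion up to its first root step, or to its end if it has none, shows that
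\begin{equation}\label{eq:rep}
 u\in U(H)\quad\Longrightarrow\quad u\mathrel{\widetilde{\equiv_H}}b\ \text{ for some }b\in B(H).
\end{equation}
In particular, $U(H)$ is closed under subterms.

A \emph{forward run} is a sequence $h_1,\ldots,h_m$ of instances in which the left side of each $h_i$ lies in $U(\{h_1,\ldots,h_{i-1}\})$. It \emph{succeeds} if $s\equiv_Ht$ for $H=\{h_1,\ldots,h_m\}$. Its carrier is $B(H)$. This is rewriting with congruence closure~\cite{Chew80,BRRT}, or equality saturation with one rule application at a time: $U(H)$ is the set of terms represented by the e-graph~\cite{SWZ}.

For convertible $s,t$, let $\inst(s,t)$ be the least size of a set $G$ with $s\equiv_Gt$. Let $\fwd(s,t)$ be the least length of a successful forward run, or $\infty$ if there is none. Clearly $\inst(s,t)\le\fwd(s,t)$. The instances of any valley $s\to^*\cdot\leftarrow^*t$, listed in order of first use, form a successful forward run.

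\section{Repair on a given carrier}

Call a set $G$ of instances \emph{separated} if any two members with $\overline{\equiv_G}$-related left sides belong to the same rule. The next lemma is a form of peak elimination, a known method for unique normal forms~\cite{OO,MO}. Sakai, Ogawa and Oyamaguchi~\cite{SOO} point out that the method only copies existing steps. We include a proof because this is the property that keeps the carrier fixed.

\begin{lemma}\label{lem:peak}
Suppose that $R$ is strongly non-overlapping or that $G$ is separated. Then $\equiv_G$ is constructor-compatible. If also $G=G_A$, then ${\equiv_A}={\D}$.
\end{lemma}

\begin{proof}
\smallskip\noindent\textit{Layers and peaks.}
Consider conversions $u_0,\ldots,u_L$ in which \emph{layer} $k$ takes $u_{k-1}$ to $u_k$ by a possibly empty set of $G$-steps at disjoint positions. Each step is forward or backward. A \emph{peak} is a backward step at a position $\pi$ in layer $i$ and a forward step at $\pi$ in a layer $j>i$, with no step at or above $\pi$ in between.

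We use the following observation twice. Suppose a stretch of layers has no peak and no step strictly above $\pi$, and both its end terms have a constructor at $\pi$. Then it has no step at $\pi$. Otherwise, since left sides are destructor-topped, the first such step would be backward and the last forward, and two successive ones would form a peak.

\smallskip\noindent\textit{Removing peaks.}
Fix two $\equiv_G$-related terms and a number $L$ of layers that suffices to join them. Choose a conversion whose vector of layer sizes is lexicographically least in $\mathbb N^L$. Suppose it has a peak, and take one with $j-i$ least. Write $u_i|_\pi=l\sigma$ and $u_{j-1}|_\pi=l'\tau$ for its two left sides.

The stretch from $u_i$ to $u_{j-1}$ has no peak. Apply the observation downwards through the positions $\pi'$ at which both $l$ and $l'$ have function symbols. The stretch has no step at any such $\pi\pi'$, and the two symbols agree. Also $l\sigma\mathrel{\overline{\equiv_G}}l'\tau$. Under either hypothesis, the two steps therefore use the same rule $l\to r$.

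For each variable $x$ of $l$, choose one position $\pi_x$ of $x$ in $l$. For $i\le k<j$ put $\sigma_k(x)=u_k|_{\pi\pi_x}$, so that $\sigma_i=\sigma$ and $\sigma_{j-1}=\tau$. Replace $u_k$ by $u_k[r\sigma_k]_\pi$. In each layer strictly between $i$ and $j$, copy the steps at or below $\pi\pi_x$ to every occurrence of $x$ in $r$, discard the other steps below $\pi$, and keep the steps disjoint from $\pi$. Layers $i$ and $j$ lose their steps at $\pi$.

This is a $G$-conversion with $L$ layers and the same endpoints. Layers before $i$ are unchanged and layer $i$ is smaller, a contradiction. So the chosen conversion has no peak. The observation, applied at the root, now gives constructor compatibility.

\smallskip\noindent\textit{Returning to the carrier.}
Let $G=G_A$. We show that the endpoints $a,b\in A$ of a peak-free conversion satisfy $a\D b$, by induction on the sum of the sizes of its terms. Cut the conversion at its root steps. Every resulting segment has its endpoints in $A$. Their arguments lie in $A$ and are joined by smaller peak-free conversions, so the endpoints are $\widetilde{\D}$-related.

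All forward root steps precede all backward ones, and a segment adjacent to a left side is destructor-topped. Hence
\[
 a\;(\overline{\D}\cdot{\rootstep_A})^*\cdot\widetilde{\D}\cdot(({\rootstep_A})^{-1}\cdot\overline{\D})^*\;b.
\]
Prefixing and converse in~\eqref{eq:fix} give $a\D b$.
\end{proof}

If $R$ is strongly non-overlapping, decomposing the patterns by constructor compatibility gives, for every $G$ and any two instances,
\begin{equation}\label{eq:same}
 l\sigma\mathrel{\overline{\equiv_G}}l'\tau
 \quad\Longrightarrow\quad
 \text{the rules coincide and }\sigma\equiv_G\tau.
\end{equation}

For a target map $q$, let $J_q$ be the least equivalence on $A$ containing $\widetilde{\D}$ and the steps of $\rootstep_A$ that start at targets.

\begin{theorem}\label{thm:repair}
For a non-$\omega$-overlapping constructor system $R$ and a carrier $A$, the following are equivalent.
\begin{enumerate}
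\item[(1)] The congruence closure $\equiv_A$ is constructor-compatible.
\item[(2)] The relation $\D$ is transitive.
\item[(3)] There is a universal proof graph on $A$.
\item[(4)] There is a universal, complete, targeted proof graph on $A$.
\end{enumerate}
They hold for every $A$ if $R$ is strongly non-overlapping. Whenever they hold, a complete graph targeted by $q$ is universal if and only if $J_q={\D}$; if in addition no rule is collapsing, every $q$ has this property.
\end{theorem}

\begin{proof}
\smallskip\noindent\textit{Compatibility and transitivity.}
Assume (1). Unfold each $\equiv_A$-class into a possibly infinite term as follows. A class containing a constructor-topped node $C(a_1,\ldots,a_k)$ unfolds to $C$ applied to the unfoldings of the classes of the $a_i$. Every other class unfolds to one fixed variable. This is well defined by (1).

If $p$ is a constructor pattern and $p\sigma\in A$, its class unfolds to $p$ with each $x$ replaced by the unfolding of the class of $x\sigma$. So two members of $G_A$ with $\overline{\equiv_A}$-related left sides give a common, possibly infinite, instance of the left sides of their rules. Thus $G_A$ is separated, and Lemma~\ref{lem:peak} gives (2). The lemma also gives (2) directly when $R$ is strongly non-overlapping.

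Conversely, $\D$ is constructor-compatible by induction on~\eqref{eq:fix}, since a prefixed step starts at a destructor. So (2) implies (1). The implications from (4) to (3) and from (3) to (2) are immediate. From now on assume (1) and (2), and put $E={\D}={\equiv_A}$.

\smallskip\noindent\textit{Choosing the targets.}
Call the classes of $\widetilde E$ \emph{cells}. A cell is either a destructor fiber or the set of all constructor-topped nodes of an $E$-class. For each $a\rootstep_Ab$, draw an arc from the cell of $a$ to the cell of $b$. By induction on~\eqref{eq:fix}, the cells of $E$-related nodes have a common descendant. Hence each $E$-class has a cell $Z$ reachable from all its cells: take one in a terminal strongly connected component. A constructor cell has no outgoing arc, so it is $Z$ if it exists.

In each cell other than $Z$, choose as target the source of a root step that begins a shortest path to $Z$, and make its contractum its parent. Choose the remaining targets in any permitted way. Give each destructor-topped non-target its target as parent. In a constructor cell, make one node the parent of all the others.

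Each $E$-class is now a single tree, so $E_\rho=E$. In particular the constructor edges lie in $\widehat{E_\rho}$. Thus $\rho$ is a universal proof graph, and it is targeted by construction. Any further edge would lead from a root into its own tree and close a cycle. This proves (4).

\smallskip\noindent\textit{The criterion for a target map.}
Let $\rho$ be any complete graph targeted by $q$. An edge from a non-target lies in $\overline E$, and an edge from a constructor-topped node lies in $\widehat E$. An edge from a destructor-topped target leaves its fiber, so it is the unique root step of that target. Hence $E_\rho\subseteq J_q\subseteq E$, and universality implies $J_q=E$.

Suppose $J_q=E$. If $a$ has no parent and $(a,b)\in{\rootstep_A}\cup\overline E$, then $a\,E_\rho\,b$, since otherwise this edge could be added. Together with targeting, this shows that $E_\rho$ contains $\overline E$ and all root steps from targets.

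The tree of a constructor-topped node has a constructor-topped root. In each $E$-class with such roots, make one of them the parent of the others, and call the result $\beta$. It is deterministic and terminating, and $J_q\subseteq E_\beta\subseteq E$. Its new edges therefore lie in $\widehat E=\widehat{E_\beta}$, so it is a proof graph. Completeness gives $\beta=\rho$, and $\rho$ is universal.

\smallskip\noindent\textit{Systems without collapsing rules.}
Let $l\sigma\rootstep_Ar\sigma$. By separation and (1), the target of its fiber has a step $l\tau\rootstep_Ar\tau$ with $\sigma\,E\,\tau$. Since $r$ is not a variable, $r\sigma\,\widetilde E\,r\tau$. So $J_q$ contains every root step. It is signature-closed because $\widetilde{J_q}\subseteq\widetilde E\subseteq J_q$. Hence $J_q={\equiv_A}=E$.
\end{proof}

In Rahnama's example, the target $d(d(c))$ leaves $c$ alone in its $J_q$-class. Theorem~\ref{thm:repair} shows that every strongly non-overlapping counterexample needs a collapsing rule and can be repaired by changing targets. Kahrs~\cite{Kahrs} outlines a different construction, with a modified invariant. Sakai, Ogawa and Oyamaguchi~\cite{SOO} build finite confluent graphs for non-E-overlapping weakly shallow systems, adding terms as needed. Here both the invariant and the carrier stay fixed. We do not assert (1) for all non-$\omega$-overlapping systems, so the theorem makes no claim about RTA Problem~79.

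\section{Forward growth without overhead}

\begin{theorem}\label{thm:free}
Let $R$ be a strongly non-overlapping constructor system that is terminating or non-erasing. Then $\fwd(s,t)=\inst(s,t)$ for all convertible $s,t$.
\end{theorem}

The proof exchanges the instances of a given equational proof, one for one, for instances that can be applied forwards. Fix a forward run $H$ and put $U=U(H)$. For a finite list $G$ of instances, write $\approx_G$ for $\equiv_{H\cup G}$.

A \emph{move} replaces the substitution $\sigma$ of one member $g$ of $G$ by some $\tau$ with $\tau\approx_{G-g}\sigma$. It preserves the length of $G$ and the relation $\approx_G$. Call $G$ \emph{idle} if no list obtained from it by zero or more moves has a left side in $U$. Moves and deletions of members preserve idleness.

\begin{lemma}\label{lem:idle}
Let $R$ be strongly non-overlapping and non-erasing, let $G$ be idle, and let $u\in U$.
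\begin{enumerate}
\item[(i)] If $v\in U$ and $u\approx_Gv$, then $u\equiv_Hv$.
\item[(ii)] If $u$ is $\approx_G$-related to a term with constructor head $C$, it is $\equiv_H$-related to such a term.
\item[(iii)] No left side of $G$ is $\overline{\approx_G}$-related to $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use induction on the length of $G$, the empty list being trivial. The three assertions are invariant under moves. Call a member $g=(l\sigma\to r\sigma)$ \emph{recursive} if $r\sigma$ is $\approx_{G-g}$-related to a term containing $l\sigma$.

\smallskip\noindent\textit{Case 1: moves can produce a recursive member.}
Make these moves, and let $g=(l\sigma\to r\sigma)$ be recursive. Put $G'=G-g$ and ${\approx'}={\approx_{G'}}$. Assertions (i)--(iii) hold for $G'$. In this case, ``fiber'' means a class of $\overline{\approx'}$ on all destructor-topped terms. Let $\varphi$ be the fiber of $l\sigma$.

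We first show that $\varphi\cap U=\emptyset$. Suppose $v\in\varphi\cap U$. Descend through the patterns of $l$, using (ii) for $G'$ and the constructor compatibility of $\approx'$. This shows that $v$ is $\equiv_H$-related to a term obtained from $l$ by replacing each occurrence of each variable $x$ by a member of $U$ that is $\approx'$-related to $x\sigma$. By (i) for $G'$, the replacements for one variable are $\equiv_H$-related. So $v\equiv_Hl\tau$ for some $\tau\approx'\sigma$. Then $l\tau\in U$, contrary to idleness.

It now suffices to prove that
\begin{equation}\label{eq:classes}
 \text{each member of $U$ has the same class under $\approx_G$ as under $\approx'$.}
\end{equation}
Indeed, (i) and (ii) then follow from the induction hypothesis. For (iii), apply~\eqref{eq:classes} to the arguments of $u$, and use (iii) for $G'$ and $\varphi\cap U=\emptyset$. If $\varphi$ contains a left side of $H\cup G'$, then~\eqref{eq:same} gives $l\sigma\approx'r\sigma$, and~\eqref{eq:classes} is immediate. Assume it contains none.

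\smallskip\noindent\textit{An invariant of conversion.}
A member $l'\tau\to r'\tau$ of $H\cup G'$ \emph{creates} the fibers of the terms $r''\tau$, where $r''$ ranges over the destructor-topped subterms of $r'$. Let $\Phi$ be the least set of fibers that contains $\varphi$, and contains the fiber of the left side of every member that creates a fiber in $\Phi$. By~\eqref{eq:same}, members with left sides in the same fiber create the same fibers. So the fiber of a member's left side is in $\Phi$ exactly when that member creates a fiber in $\Phi$.

Call a term \emph{marked} if one of its subterms lies in a fiber of $\Phi$. Either side of a member $l'\tau\to r'\tau$ is marked exactly when the member creates a fiber in $\Phi$ or $x\tau$ is marked for some variable $x$ of $l'$. For the right side this uses non-erasure. A step inside a term also preserves the fibers of the subterms strictly above it. Hence being marked is invariant under $\approx'$.

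No fiber of $\Phi$ meets $U$, by induction on the generation of $\Phi$. We proved this for $\varphi$. For the fiber of a left side of $G'$ it is (iii). A member of $H$ creates only fibers that meet $U$, so it never contributes to $\Phi$.

Thus every term of $U$ is unmarked. But $l\sigma$ is marked, and so is $r\sigma$ because $g$ is recursive. No term in the $\approx'$-class of a member of $U$ can therefore contain a side of $g$. This proves~\eqref{eq:classes}.

\smallskip\noindent\textit{Case 2: no moves produce a recursive member.}
We present $H$ as a ground system, as in~\cite{BTV}. Add a \emph{class constant} $[v]$ for each $\equiv_H$-class in $U$. Let $Q$ consist of the rules
\[
 f([v_1],\ldots,[v_k])\to[f(v_1,\ldots,v_k)]\qquad\text{for }f(v_1,\ldots,v_k)\in U.
\]
This system is finite by~\eqref{eq:rep}, terminating, and free of overlaps. The $Q$-normal form $v^\circ$ of an original term $v$ replaces its maximal subterms in $U$ by their constants. We have $v^\circ=w^\circ$ exactly when $v\equiv_Hw$. Reading each constant as a member of its class shows that every $Q$-normal form is some $v^\circ$.

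Let $Q_G$ add to $Q$ the rule $(l\sigma)^\circ\to(r\sigma)^\circ$ for each member of $G$. On original terms, its convertibility relation is $\approx_G$. By idleness $(l\sigma)^\circ$ is destructor-topped, so class constants are normal forms. Since $R$ is a non-erasing constructor system,
\begin{equation}\label{eq:keep}
 \begin{gathered}
 \text{each destructor-topped proper subterm of $(l\sigma)^\circ$}\\
 \text{lies in some $(x\sigma)^\circ$ and also occurs in $(r\sigma)^\circ$.}
 \end{gathered}
\end{equation}

\smallskip\noindent\textit{Termination.}
We use the loop argument for ground systems~\cite{HL}. A nonterminating term rewrites to a term containing the left side of a rule whose right side is nonterminating. To see this, take a minimal nonterminating subterm and the first root step of an infinite reduction from it.

If $Q_G$ were nonterminating, iterating this fact would repeat a rule. Its right side would be nonterminating and would rewrite to a term containing its left side. Such a rule is not in $Q$. A shortest such reduction does not use the rule itself, so the corresponding member of $G$ would be recursive. Hence $Q_G$ terminates, and the same holds after any moves.

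\smallskip\noindent\textit{Normalizing the substitutions.}
Let $\delta(w)$ be the largest number of destructors on a path of $w$; class constants count as zero. The \emph{depth} of a member is
\[
 \delta((l\sigma)^\circ)=1+\max_x\delta((x\sigma)^\circ),\qquad\max\emptyset=0.
\]
We enlarge a sublist $G_0$ of \emph{finished} members, initially empty, while maintaining two conditions. First, all terms $(x\sigma)^\circ$ of all members are $Q_{G_0}$-normal. Second, no finished member is deeper than an unfinished one.

Add to $G_0$ an unfinished member of least depth $m$. The terms $(x\sigma)^\circ$ of finished members have $\delta<m$, so they do not contain the new left side and remain normal. In each unfinished member, replace every $x\sigma$ by a term $x\tau$ such that $(x\tau)^\circ$ is a $Q_{G_0}$-normal form of $(x\sigma)^\circ$. This is a move, and it restores the first condition.

For the second condition, we check that a member whose terms were reduced still has depth at least $m$. This is clear if $m=1$. Otherwise, a reduced term contained the new left side, and hence a destructor-topped $Q_{G_0}$-normal term $w$ with $\delta(w)=m-1$. Every $Q_{G_0}$-step preserves an occurrence of $w$. Indeed, its redex is not inside $w$; and if the redex properly contains $w$, the rule is not in $Q$ and~\eqref{eq:keep} applies. So the new depth is at least $m$.

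\smallskip\noindent\textit{Conclusion of Case 2.}
When all members are finished, all proper subterms of left sides of $Q_G$ are normal. No added left side is a left side of $Q$, and equal added left sides have equal right sides by~\eqref{eq:same}. Thus $Q_G$ is terminating and has only trivial critical pairs, so it is confluent.

Distinct class constants are distinct normal forms, which gives (i). A term with head $C$ that rewrites to $[u]$ must reach it by a rule of $Q$ with head $C$, which gives (ii). Finally, suppose $u=F(u_1,\ldots,u_k)$ is $\overline{\approx_G}$-related to a left side $l\sigma=F(p_1\sigma,\ldots,p_k\sigma)$ of $G$. The normal forms $(p_i\sigma)^\circ$ and $[u_i]$ are then equal. So $l\sigma\equiv_Hu$, contrary to idleness. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Start with the empty run $H$ and a list $G$ of $\inst(s,t)$ instances such that $s\equiv_Gt$.

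\smallskip\noindent\textit{Non-erasing systems.}
We maintain $s\equiv_{H\cup G}t$. While $s\not\equiv_Ht$, Lemma~\ref{lem:idle}(i) shows that $G$ is not idle. Make moves until a member has its left side in $U(H)$, and transfer that member to the end of $H$. The run succeeds after at most $\inst(s,t)$ transfers.

\smallskip\noindent\textit{Terminating systems.}
If the left side of one member occurs in the substitution of another, contract it there. This is a move. It rewrites the left side of the changed member by at least one $R$-step, so the process stops. Then no left side is a proper subterm of another, and equal left sides have equal right sides. As a ground system, $G$ is now terminating and confluent. So $s$ and $t$ have a valley using only members of $G$, and this valley gives the run.
\end{proof}

The non-erasing case cannot be obtained from valleys. Consider the following variant of Klop's example~\cite{Klop}, with constructor $C$:
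\[
 d(x,x)\to C(x),\qquad c(x)\to d(x,c(x)),\qquad a\to c(a).
\]
The term $a$ rewrites to both $C(c(a))$ and $c(C(c(a)))$. No term $c(C(v))$ rewrites to a $C$-topped term, since a shortest such reduction must join the arguments of $d$ and so contains a shorter one. The system is therefore not confluent, yet Theorem~\ref{thm:free} applies to it.

\section{The six-rule counterexample}

Take constructors $e,S,P$, of arities $0,1,2$, and the orthogonal system
\begin{equation}\label{eq:six}
\begin{aligned}
 a(k)&\to c(k,a(k)),\\
 c(k,x)&\to T(k,x,c(k,x),e),\\
 T(S(k),x,y,z)&\to M\bigl(T(k,x,y,P(x,z)),\,T(k,x,y,P(y,z))\bigr),\\
 T(e,x,y,z)&\to e,\\
 M(e,e)&\to e,\\
 D(x)&\to M(x,x).
\end{aligned}
\end{equation}
Write $\underline n=S^n(e)$ and $s_n=c(\underline n,e)$. The two recursive calls of $T$ can be shared once $x$ and $y$ are known to be equal. Starting from $s_n$, that equation is the goal $e=s_n$ itself. Starting from $a(\underline n)$, it takes one step. A forward run from $s_n$ and $e$ never meets the symbol $a$.

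\begin{theorem}\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(a)] In~\eqref{eq:six}, $s_n$ and $e$ have a conversion of length $8n+7$ whose subterm closure has $O(n^2)$ nodes. However, $\fwd(s_n,e)\ge2^n$, and the carrier of every successful forward run has at least $2^n$ nodes.
\item[(b)] Let $R$ be orthogonal, with no variable occurring more than $m\ge1$ times in a right side. If $s,t$ have a conversion of length $L$, then $\fwd(s,t)\le Lm^L$.
\item[(c)] Some strongly non-overlapping constructor system has convertible terms $s,t$ with $\fwd(s,t)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\smallskip\noindent\textit{The short conversion.}
Put $\alpha=a(\underline n)$ and $\gamma=c(\underline n,\alpha)$, so that $\alpha\to\gamma$. For every $z$, the term $T(\underline j,\alpha,\alpha,z)$ converts to $e$ in $4j+1$ steps. This is clear for $j=0$. With $v=T(\underline j,\alpha,\alpha,P(\alpha,z))$, the induction step is
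\[
 T(\underline{j+1},\alpha,\alpha,z)\to M(v,v)\leftarrow D(v)\leftrightarrow^{4j+1}D(e)\to M(e,e)\to e.
\]
Since $\gamma\to T(\underline n,\alpha,\gamma,e)\leftarrow T(\underline n,\alpha,\alpha,e)$, we get $\gamma\leftrightarrow^{4n+3}e$. Therefore
\[
 s_n=c(\underline n,e)\leftrightarrow^{4n+3}c(\underline n,\gamma)\leftarrow c(\underline n,\alpha)=\gamma\leftrightarrow^{4n+3}e.
\]
Each term of this conversion has $O(n)$ distinct subterms.

\smallskip\noindent\textit{The instances available to a forward run.}
For binary words $w$ of length at most $n$, with $\lambda$ the empty word, define
\[
 z_\lambda=e,\qquad z_{w0}=P(e,z_w),\qquad z_{w1}=P(s_n,z_w),\qquad
 t_w=T(\underline{n-|w|},e,s_n,z_w).
\]
Call the following instances \emph{standard}:
\[
 s_n\to t_\lambda,\qquad
 t_w\to M(t_{w0},t_{w1})\ \ (|w|<n),\qquad
 t_w\to e\ \ (|w|=n),\qquad
 M(e,e)\to e.
\]
For every forward run $H$ of length $i$ from $s_n,e$, we claim that there is a set $K$ of at most $i$ standard instances with ${\equiv_H}={\equiv_K}$ and $U(H)=U(K)$.

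This holds for the empty run. By~\eqref{eq:rep}, the next left side is $\overline{\equiv_K}$-related to a destructor-topped node of $B(K)$. That node is a standard left side or has head $M$. In the first case, \eqref{eq:same} shows that the two sides of the new instance are $\equiv_K$-related to those of a standard one. In the second case the new instance is $M(e,e)\to e$, the only rule for $M$. Adding the standard instance to $K$ proves the claim.

\smallskip\noindent\textit{Every leaf is needed.}
Suppose $K$ omits $t_{w^*}\to e$ for some word $w^*$ of length $n$. We define an algebra on the closed terms over $e,S,P$ and a new constant $\bot$. The symbols $e,S,P$ act freely. Let $z'_w$ be $z_w$ with $s_n$ replaced by $\bot$; these elements are pairwise distinct. Put
\[
 M(x,y)=\begin{cases}e&\text{if }x=y=e,\\ \bot&\text{otherwise,}\end{cases}
 \qquad
 T(k,x,y,z)=\begin{cases}\bot&\text{if $z=z'_w$ for a prefix $w$ of $w^*$},\\ e&\text{otherwise.}\end{cases}
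\]
All other symbols have the constant value $\bot$.

Then $s_n$ has value $\bot$. The term $t_w$ has value $\bot$ if $w$ is a prefix of $w^*$, and value $e$ otherwise. So every standard instance except $t_{w^*}\to e$ holds, and $s_n\not\equiv_Ke$.

For a successful run, $K$ must therefore contain all $2^n$ leaf instances, and the run has length at least $2^n$. This remains true after deleting repetitions from the run. Distinct instances have distinct left sides, so $|B(H)|\ge2^n$. This proves (a).

\smallskip\noindent\textit{The upper bound.}
This is the usual tiling argument; see~\cite{KeSi}. By the parallel moves lemma, two parallel steps from one term are joined by the parallel steps that contract their residuals. A redex has at most $m$ residuals after a parallel step. Regard the conversion as $L$ parallel steps, and exchange adjacent backward and forward steps until it is a valley. Each step takes part in fewer than $L$ exchanges, so it finally contracts at most $m^L$ redexes. The valley gives a forward run of length at most $Lm^L$.

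\smallskip\noindent\textit{Failure without left-linearity.}
Take Klop's system~\cite{Klop}
\[
 d(x,x)\to e,\qquad c(x)\to d(x,c(x)),\qquad a\to c(a).
\]
Since $a\to c(a)\to^*e$, the terms $c(e)$ and $e$ are convertible. Repeat the induction from (a) with the single standard instance $c(e)\to d(e,c(e))$. An instance of the rule for $d$ could be applied only if $e\equiv_Kc(e)$. But $e$ contains neither side of the standard instance, so its class is $\{e\}$. No run succeeds.
\end{proof}

Ketema and Simonsen~\cite{KeSi} study the lengths of valleys in orthogonal systems, and Beckmann and Moser~\cite{BM} prove exponential lower bounds on the size of a join in terms of the size of a conversion. Those bounds concern ordinary rewriting. A forward run may share and reuse every equation it has derived, and by Theorem~\ref{thm:free} this removes the whole overhead in rule applications for orthogonal constructor systems that are terminating or non-erasing. Theorem~\ref{thm:gap}(a) shows that an exponential overhead can survive such sharing when nontermination and erasure occur together. For~\eqref{eq:six}, Theorem~\ref{thm:repair} gives a universal proof graph joining $s_n$ and $e$ on $O(n^2)$ nodes, while every successful forward run builds at least $2^n$.

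\begin{thebibliography}{99}
\bibitem{KS}
Stefan Kahrs and Connor Smith.
Non-$\omega$-Overlapping TRSs are UN.
In \emph{FSCD 2016}, volume~52 of \emph{LIPIcs}, pages 22:1--22:17, 2016.

\bibitem{Rahnama}
Moses Rahnama.
A counterexample to Lemma 64 of the Kahrs and Smith proof for RTA-79.
arXiv preprint, November 2026.

\bibitem{Chew80}
Paul Chew.
An improved algorithm for computing with equations.
In \emph{FOCS 1980}, pages 108--117, 1980.

\bibitem{BRRT}
Leo Bachmair, C.~R. Ramakrishnan, I.~V. Ramakrishnan, and Ashish Tiwari.
Normalization via rewrite closures.
In \emph{RTA 1999}, volume 1631 of \emph{LNCS}. Springer, 1999.

\bibitem{SWZ}
Dan Suciu, Yisu Remy Wang, and Yihong Zhang.
Semantic foundations of equality saturation.
arXiv:2501.02413, 2025.

\bibitem{OO}
Mizuhito Ogawa and Satoshi Ono.
On the uniquely converging property of nonlinear term rewriting systems.
IEICE Technical Report COMP89-7, 1989.

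\bibitem{MO}
Ken Mano and Mizuhito Ogawa.
Unique normal form property of compatible term rewriting systems: a new proof of Chew's theorem.
\emph{Theoretical Computer Science}, 258:169--208, 2001.

\bibitem{SOO}
Masahiko Sakai, Mizuhito Ogawa, and Michio Oyamaguchi.
A new method for proving confluence on abstract reduction systems: Confluence of non-E-overlapping weakly-shallow TRSs.
arXiv:2610.09572, 2026.

\bibitem{Kahrs}
Stefan Kahrs.
Consistency and Invariants (Extended Abstract).
In \emph{IWC 2017}, pages 1--6, 2017.

\bibitem{BTV}
Leo Bachmair, Ashish Tiwari, and Laurent Vigneron.
Abstract congruence closure.
\emph{Journal of Automated Reasoning}, 31:129--168, 2003.

\bibitem{HL}
G\'erard Huet and Dallas Lankford.
On the uniform halting problem for term rewriting systems.
Rapport Laboria 283, IRIA, 1978.

\bibitem{Klop}
Jan Willem Klop.
\emph{Combinatory Reduction Systems}.
PhD thesis, Utrecht University, 1980.

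\bibitem{KeSi}
Jeroen Ketema and Jakob Grue Simonsen.
Least upper bounds on the size of confluence and Church-Rosser diagrams in term rewriting and $\lambda$-calculus.
\emph{ACM Transactions on Computational Logic}, 14(4), 2013.

\bibitem{BM}
Arnold Beckmann and Georg Moser.
On Complexity of Confluence and Church-Rosser Proofs.
In \emph{MFCS 2024}, volume 306 of \emph{LIPIcs}, article~21, 2024.
\end{thebibliography}
\end{document}
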